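# Approximability of time-dependent orienteering under bounded congestion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time-dependent orienteering asks for a tour through as many sites as possible before a deadline, when travel times change with the hour. Fomin and Lingas gave a $(2+\varepsilon)$-approximation for the case in which all travel times are within a constant factor of one another. We let the roads have arbitrary lengths, and require only that the travel time of each single road vary by a factor of at most $\rho$, a fixed rational number.

Assuming the Exponential Time Hypothesis, the rooted problems have no polynomial-time constant-factor approximation for any $\rho>1$, even on trees. Under the same hypothesis, the best ratio for unrooted paths on trees is an explicit covering constant $\kappa(\rho)$, which takes the values $2,3,7/2,4$ as $\rho$ runs through $(1,4]$. Assuming $\mathrm P\ne\mathrm{NP}$, the approximation threshold of the time-dependent traveling salesman problem is exactly $\rho$ times that of the metric one.

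*Key words:* Time-dependent orienteering, traveling salesman, congestion, hardness of approximation

## 1 Introduction

In *time-dependent orienteering* (TDO), introduced by Fomin and Lingas [9], a traveler has a deadline and wants to see as many sites as possible. The duration of a trip depends on when it begins, and waiting is allowed. The tour is open in *path-TDO* and closed in *cycle-TDO*. In the *rooted* versions it must contain a prescribed site. In the dual problem, the *time-dependent TSP*, all sites must be visited as early as possible.

Fomin and Lingas approximate TDO within $2+\varepsilon$, with or without a root, when the ratio $k$ of the largest travel time to the smallest is constant. This ratio mixes two effects: some roads are longer than others, and a given road is slower at some hours than at others. Only the second concerns time. We ask what happens when only the second is bounded, so that each road varies by a factor of at most $\rho$. We call $\rho$ the *congestion*.

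Two examples show the difference.

*Road traffic.* A map contains both short streets and long highways, so $k$ is huge. Rush hour may still slow each road by only a small factor.

*Static orienteering.* Here $\rho=1$ and $k$ is arbitrary. The problem has a $(2+\varepsilon)$-approximation [5]. On trees with polynomially bounded lengths it is solved exactly by dynamic programming.

One might therefore expect a ratio near $2$ when $\rho$ is near $1$. The answer turns out to depend on whether there is a root.

### 1.1 Main results

The *threshold* of a problem is the infimum of the approximation ratios of deterministic polynomial-time algorithms for it. ETH denotes the Exponential Time Hypothesis. Let $\rho>1$ be a fixed rational number.

*Rooted tours.* Under ETH, rooted path-TDO and rooted cycle-TDO have no constant-factor approximation, even on trees (Theorem 6). Thus delays of one percent turn an exactly solvable problem into an inapproximable one.

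*Unrooted tours.* We give a $\kappa(\rho)$-approximation for path-TDO on trees, and show that under ETH no smaller constant is possible (Theorem 7). The number $\kappa(\rho)$ is defined by a covering problem on the unit interval. It lies between $\rho$ and $\lceil\rho\rceil$, and its first values are as follows (Lemma 8).

| $\rho$ | $(1,2]$ | $(2,3]$ | $(3,2+\sqrt2]$ | $(2+\sqrt2,4]$ |
|---|---|---|---|---|
| $\kappa(\rho)$ | $2$ | $3$ | $7/2$ | $4$ |

On general networks both unrooted problems have threshold $\Theta(\rho)$, unless $\mathrm P=\mathrm{NP}$ (Corollary 11).

*The dual problem.* Unless $\mathrm P=\mathrm{NP}$, the threshold of the time-dependent TSP is exactly $\rho$ times that of metric TSP (Theorem 10). In the worst case, then, nothing is better than ignoring the time dependence. The proof does not need the value of the static threshold.

Our hard instances have unbounded $k$, so there is no conflict with the theorems of [9].

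### 1.2 Related results

We know of no earlier hardness result that exploits congestion as a parameter. For unrestricted travel times, submodular orienteering in the time-expanded graph gives an $O(\log n)$-approximation for $n$ sites. This takes quasi-polynomial time by Chekuri and Pál [6], and polynomial time by Belgi and Nutov [3]. Brodén, Hammar and Nilsson [4] study the time-dependent TSP with costs one and two. Cordeau, Ghiani and Guerriero [7] bound the time-dependent TSP by means of a static instance.

The closest lower bounds concern time windows. Garg, Khanna and Kumar [10] prove superconstant hardness on trees with several windows per site. Zhao and Xiao [16] prove it with one window per site, by mapping nested time blocks to subtrees. Our constructions are also recursive. In those problems, however, a site cannot be served at all outside its windows. In ours every site is always available and every road is always almost as fast as it ever gets. The main work is to make such a traveler keep to a timetable.

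Lemma 1 is a version of the set-cover reductions of Lund and Yannakakis [14] and Feige [8]; see [2] for similar statements about multiplicities. The cyclic shifts in Section 5 come from Kapralov, Post and Vondrák [13]. The last step of Theorem 10 uses an algorithm to attack its own hard instances, in the spirit of [12].

## 2 Formal definitions

A *network* is a connected graph whose vertices are the sites. Each edge $e$ has a positive integer length $d_e$. It also has an integer crossing time in $[d_e,\rho d_e]$ for each direction and each integer departure time. These times are given by a table up to a horizon, after which they are constant. In TDO the horizon is the deadline $t$. A *walk* starts at time $0$, crosses edges and may wait at vertices.

Let $d$ be the shortest-path metric, and let $l(u,v,\tau)$ be the least time needed to reach $v$ from $u$ starting at time $\tau$. Then
$$d(u,v)\le l(u,v,\tau)\le\rho\, d(u,v).$$
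The function $l$ is an instance in the sense of [9]. Walks can be shortcut to tours for $l$, and tours can be expanded to walks, so we work with walks. In the time-dependent TSP we minimize the finishing time of a closed walk through all sites.

In our constructions an edge is crossed *slowly*, in time $\rho d_e$, except on listed *rides*. A ride has an edge, a direction, a departure time and a duration in $[d_e,\rho d_e]$. We allow rational data and arbitrary waiting times, and scale to integers at the end. Throughout,
$$\lambda=1-1/\rho,\qquad b\text{ is an integer with } b(\rho-1)>1 .$$

An instance of *Gap-CSP* is a system of binary constraints on $\nu$ variables over a finite alphabet $\Sigma$. In a *yes-instance* all constraints can be satisfied. In a *no-instance* every assignment violates at least an $\varepsilon_0$ fraction of them. For a suitable absolute constant $\varepsilon_0>0$ we use the first two of the following facts; the third is used to amplify the gap.

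* Gap-CSP is NP-hard [1].
* Under ETH, Gap-CSP cannot be decided in time $f(\nu)$ times a polynomial in the input size, for any computable $f$ [11].
* If a two-player projection game has value at most $1-\delta$, its $\ell$-fold parallel repetition has value at most $2^{-\Omega(\delta^2\ell)}$, whatever the alphabet size [15].

## 3 Main procedure and algorithm

### 3.1 Set systems

Put
$$q_0=0,\qquad q_{j+1}=\Bigl(\frac{1+q_j}2\Bigr)^2,$$
and let $0^0=1$. Since $q_{j+1}-q_j=(1-q_j)^2/4$, the sequence increases to $1$.

**Lemma 1** *Fix an integer $h\ge1$ and $\gamma>0$. From an instance of Gap-CSP one can compute in polynomial time a set $U$ and subsets $S_{i,a}\subseteq U$, for $1\le i\le K$ and $1\le a\le N$. Here $K=\nu^{O(1)}$ is even, $|S_{i,a}|=s_i$ depends only on $i$, and $\sum_i s_i=|U|$. Moreover:*

*(a) For a yes-instance, some sets $S_{1,a_1},\dots,S_{K,a_K}$ partition $U$.*

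*(b) For a no-instance, take any multiset of the sets, and let $X$ be the number of its members that contain a uniformly random element of $U$. Then $\mathbb E\,q_j^{X}\ge q_{j+1}^{\mathbb EX}-\gamma$ for all $j<h$.*

**PROOF.** Consider the following game. A random constraint is chosen. The first player receives its pair of variables, and must assign them values satisfying all constraints on that pair. We may assume such values exist, since otherwise the instance is plainly unsatisfiable. The second player receives one of the two variables at random, and must give it the same value. The game has value $1$ for a yes-instance and at most $1-\varepsilon_0/2$ for a no-instance.

Choose $R$ with $((1+q_{h-1})/2)^R\le\gamma/2$. Repeat the game a constant number $\ell$ of times, so that its value for a no-instance is at most $\gamma/(2R^2)$. Let $E$ be the multiset of equally likely question pairs. For $e\in E$, let $\pi_e(a)$ be the only second answer accepted together with the first answer $a$. Let $\mathcal F$ be a polynomial-size family of functions $\Sigma^\ell\to\{0,1\}$ whose values are uniform and $R$-wise independent.

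Put $U=E\times\mathcal F$. The index $i$ ranges over the questions to both players, and $a$ over the answers. For the first and the second player, respectively, put
$$S_{i,a}=\{(e,f): i\in e,\ f(\pi_e(a))=1\},\qquad S_{i,a}=\{(e,f): i\in e,\ f(a)=0\}.$$
Repeat sets so that each $i$ has $N$ of them. If $K$ is odd, add a family of empty sets. The size conditions and (a) are immediate.

For (b), write $q=q_j$ and $\psi=(1+q)/2$. Let $m_e$ be the number of members of the multiset that belong to the two questions of $e$. Then $\mathbb EX=\mathbb E\,m_e/2$.

Call $e$ *exceptional* if $m_e\le R$ and these members include an accepted pair of answers. Players who answer with random members win on such an $e$ with probability at least $R^{-2}$. So at most a $\gamma/2$ fraction of $E$ is exceptional.

If $m_e\le R$ and $e$ is not exceptional, then $X(e,\cdot)$ is a sum of independent fair bits with multiplicities $n_1,n_2,\dots$ adding up to $m_e$. By convexity,
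$$\mathbb E_f\,q^X=\prod_r\frac{1+q^{n_r}}2\ge\psi^{m_e}.$$
If $m_e>R$, then $\psi^{m_e}\le\gamma/2$. Hence $\mathbb E\,q^X\ge\mathbb E\,\psi^{m_e}-\gamma\ge\psi^{2\mathbb EX}-\gamma$. ∎

We always take $1/\gamma$ to be an integer.

### 3.2 Modules

A *module* is a rooted tree with edge lengths, a *duration* $p$, rides within $[0,p]$, and nonnegative vertex weights. The weights sum to $1$, and the root has weight $0$. A *round* is a walk during $[0,p]$ that starts and ends at the root.

A module is *complete* if some round waits for one time unit at every vertex of positive weight. It is *$F$-bounded* if, for every integer $\mu\ge0$, any $\mu$ rounds together visit weight at most $F(\mu)$.

To *switch on* a copy of a module during $[s,s+p]$ is to add its rides, delayed by $s$. The intervals used for one copy will never overlap.

The *trivial module* is one edge of length $1$, with all the weight on its leaf. It has duration $3$, a unit-time ride down at time $0$ and a unit-time ride up at time $2$. It is complete, and it is bounded both by $\mu$ and by $1-q_0^\mu$.

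The next procedure makes the traveler pass $K$ times along a line. In each pass the choice of a train amounts to the choice of a set. Between passes he visits heavy *guards*, which he can reach only by being on time.

**Procedure** $Guard(G,H)$

INPUT: Modules $G,H$ with durations $p,p'$, and the set system of Lemma 1.

OUTPUT: A module.

(1) *The line.* Put $M=KN/\gamma$, $m=M|U|$ and
$$\Delta=(m+1+2N)p,\qquad D=b\Delta,\qquad \Lambda=(m+1)D+\Delta .$$
Take a path $w_0,\dots,w_{m+1}$ with edges of length $D$ and root $w_0$. Its inner vertices are the *stations*. Split them into $M$ consecutive *groups*, and label each group bijectively by $U$. Make each station the root of its own copy of $G$. Let $o_i=w_0$ for even $i$, and $o_i=w_{m+1}$ for odd $i$.

(2) *The guards.* Put $T_0=0$, and for $i=1,\dots,K$ put
$$D_i=b(T_{i-1}+2\Lambda+p'),\qquad T_i=T_{i-1}+\Lambda+2D_i+p'.$$
Join $o_i$ to the root of a copy $H_i$ of $H$ by an edge $e_i$ of length $D_i$. The new module has duration $T_K$.

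(3) *Pass $i$* occupies $[T_{i-1},T_{i-1}+\Lambda]$. During it, trains $a=1,\dots,N$ run from $o_{i-1}$ to $o_i$. For $0\le r\le m$, train $a$ leaves the $r$th vertex of its route at time
$$T_{i-1}+r(D+p)+2ap.$$
If the next vertex is a station with label in $S_{i,a}$, the ride takes time $D$. The train then stops for time $p$, and the copy of $G$ at that station is switched on during the stop. Otherwise the ride takes time $D+p$, and there is no stop.

(4) *Excursion $i$* occupies $[T_{i-1}+\Lambda,T_i]$. It consists of a ride down $e_i$ of duration $D_i$, an interval of length $p'$ in which $H_i$ is switched on, and a ride back of duration $D_i$.

(5) *The weights.* Put $c=1+1/\gamma$ and $\eta=1/(1+c+\dots+c^K)$. Scale the weights so that the copies of $G$ share total weight $\eta$ equally, and $H_i$ has total weight $\eta c^i$.

All ride durations are admissible, because $(\rho-1)D>\Delta\ge p$.

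For a yes-instance, $Guard(G,H)$ is complete whenever $G$ and $H$ are. Indeed, take train $a_i$ in pass $i$, make all the excursions, and make a complete round at every stop and in every guard.

### 3.3 The algorithm for trees

The algorithm follows one static walk, makes one time-dependent connection, and then follows a second static walk.

**Algorithm** $TwoWalks$

INPUT: A tree network and a deadline $t$.

OUTPUT: A path-tour.

(1) **for** all sites $u,v$ and times $\tau,\tau'$ with $\tau+l(u,v,\tau)\le\tau'\le t$ **do**

&emsp;find a walk $P$ of length at most $\tau/\rho$ ending at $u$, and a walk $P'$ of length at most $(t-\tau')/\rho$ starting at $v$, that together contain as many sites as possible.

(2) For the best choice, follow $P$, wait until $\tau$, take a quickest route to $v$, wait until $\tau'$, and follow $P'$.

The output meets the deadline. To carry out step (1), guess the other ends of the two walks. The shortest walk from $s$ to $s'$ that visits exactly a subtree $F$ has length $2d(F)-d(s,s')$, where $d(F)$ is the total length of $F$. So we seek two subtrees, each containing a given path and obeying a length bound.

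Label every vertex by the subtrees that contain it. A vertex on a given path must belong to its subtree. Any other vertex may belong to it only if its neighbor towards the path does. These conditions involve only single vertices and adjacent pairs. A bottom-up dynamic program that records the current label and the two lengths used therefore runs in time polynomial in $n$ and $t$.

## 4 Approximation analysis

### 4.1 Hard modules

**Lemma 2** *Consider a round of $Guard(G,H)$.*

*(a) If it enters all of $H_i,\dots,H_K$, then it makes excursions $i,\dots,K$ on schedule, and enters these guards at no other time.*

*(b) If it enters all the guards, then in each pass it crosses every edge of the line exactly once, by train. It changes trains fewer than $N$ times per pass.*

**PROOF.** We prove (a) by downward induction on $i$. A trip from $o_i$ into $H_i$ and back lasts at least $2D_i>\Lambda$. It therefore cannot fit between two of the later excursions, and must end by time $T_i+\Lambda$. But
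$$T_i+\Lambda=2D_i+D_i/b<2D_i+(\rho-1)D_i .$$
So neither crossing of $e_i$ is slow. The trip uses the only two rides on $e_i$, which proves (a).

For (b), the round is at $o_{i-1}$ at time $T_{i-1}$, and at $o_i$ a time $\Lambda$ later. A slow crossing of an edge of the line would bring the travel time to at least $(m+1)D+(\rho-1)D>\Lambda$. So only trains are used, and they all run towards $o_i$.

Train $a$ reaches a station at most $p$ time units before it leaves. Trains with smaller numbers leave at least $2p$ time units before it does. Hence every change increases the train number. ∎

Define
$$F_j(\mu)=1-q_j^\mu+3j\gamma\mu,\qquad F_j^*(\mu)=1-q_{j+1}^\mu+(3j+2)\gamma\mu .$$

**Lemma 3** *Consider a no-instance and $j<h$. Let $G$ be $F_j$-bounded. Let $H$ be $F$-bounded, where $F(0)=0$ and $F(\mu)-F(\mu-1)\ge\gamma$ for all $\mu\ge1$. Then $Guard(G,H)$ is bounded by $\eta F_j^*+(1-\eta)F$.*

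**PROOF.** Take $\mu\ge1$ rounds.

First suppose that some round misses a guard. Let $H_i$ be the last guard missed by any of the rounds. By Lemma 2(a), every later guard receives $\mu$ rounds, and $H_i$ receives at most $\mu-1$. The line and all earlier guards together have weight
$$\eta(1+c+\dots+c^{i-1})<\eta\gamma c^i.$$
The visited weight is therefore at most
$$\eta\sum_{r>i}c^rF(\mu)+\eta c^i\bigl(F(\mu-1)+\gamma\bigr)\le(1-\eta)F(\mu).$$

Now suppose that every round enters every guard. The guards then contribute at most $(1-\eta)F(\mu)$. Call a group *spoiled* if some round changes trains at one of its stations. By Lemma 2(b), at most $\mu KN=\gamma\mu M$ groups are spoiled.

Fix an unspoiled group. In each pass, each round crosses this group on a single train. These trains determine a multiset containing $\mu$ sets from each family, so $\mathbb EX=\mu$ in Lemma 1. The copy of $G$ at label $u$ can be explored only while the traveler's train stops there. It thus receives at most $X(u)$ rounds. The visited fraction of the group's weight is at most
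$$\mathbb E\,F_j(X)\le1-q_{j+1}^\mu+\gamma+3j\gamma\mu .$$
Adding $\gamma\mu$ for the spoiled groups gives at most $F_j^*(\mu)$. ∎

Almost all the weight of $Guard(G,H)$ lies in the guards, so one application gains very little. We therefore use the output as the guard for the next application, until almost all the weight lies on lines. The number of applications is exponential in $K$. This is why we need a problem that is hard when $\nu$ is small.

**Lemma 4** *Fix $\varepsilon>0$. From an instance of Gap-CSP one can construct a module that is complete for a yes-instance, and in which every round visits weight at most $\varepsilon$ for a no-instance. Its size, its duration and the construction time are at most $f(\nu)$ times a polynomial in the input size, where $f$ is computable.*

**PROOF.** Choose $h$ with $1-q_h\le\varepsilon/2$, and then $\gamma$ with $3h\gamma\le\varepsilon/2$. Let $G_0$ be the trivial module. Given $G_j$, let $H^{(0)}$ be the trivial module and put
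$$H^{(r+1)}=Guard(G_j,H^{(r)}).$$
Let $G_{j+1}=H^{(r)}$ for the least $r$ with $(1-\eta)^r\le\gamma$. For a yes-instance all these modules are complete.

For a no-instance, suppose that $G_j$ is $F_j$-bounded, as $G_0$ is. By induction on $r$ and Lemma 3, the module $H^{(r)}$ is bounded by
$$\bigl(1-(1-\eta)^r\bigr)F_j^*(\mu)+(1-\eta)^r\mu .$$
The lemma applies at each step because both $F_j^*(\mu)$ and $\mu$ have increments at least $\gamma$. So $G_{j+1}$ is bounded by $F_j^*(\mu)+\gamma\mu=F_{j+1}(\mu)$. Finally, $F_h(1)\le\varepsilon$.

It remains to bound the size. The module $Guard(G,H)$ has at most $(m+2)|G|+K|H|$ vertices, where $|\cdot|$ counts vertices. Its duration is at most $2^{O(K)}(\Lambda+p')$, and $\Lambda=O((m+N)^2p)$. The number $r$ depends only on $K$ and $\gamma$. Passing from $G_j$ to $G_{j+1}$ thus multiplies size and duration by a polynomial in the input size and a function of $K$. This happens a constant number $h$ of times. ∎

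*Removing the weights.* Let a tree assembled from modules have $n_0$ vertices, and put $Q=\lceil n_0/\varepsilon\rceil$. To each vertex of weight $w>0$ attach a path of $\lceil Qw\rceil$ new sites, with edges of length $1/(2\rho Q)$. Such a path can be explored during one unit of waiting.

Conversely, time spent in such a path may be regarded as waiting at its base. So a walk that visits weight $w$ visits at most $Qw+2n_0\le Q(w+2\varepsilon)$ sites. Scaling all times by a factor $O(Q)$ makes the data integral. It therefore suffices to prove gaps for weights.

### 4.2 Rooted tours

Fix rationals $0\le z_1<\dots<z_m\le1$, and call their set $Z$. Let $G$ be the module of Lemma 4, with duration $p$. Put $D=Cp$ for a large constant $C$.

The instance $Line(Z)$ has a *spine* $v_1,\dots,v_m$, in which the edge $v_iv_{i+1}$ has length $(z_{i+1}-z_i)D$. The vertex $v_i$ is the root of a copy $G^i$ of $G$, switched on during
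$$[z_iD+(i-1)p,\ z_iD+ip].$$
At the end of this interval one ride leaves for $v_{i+1}$, with duration equal to the length of the edge. The deadline is $D+mp$.

For a yes-instance, a walk from $v_1$ collects the whole weight $m$. We say that a walk *touches* a copy if it visits any of its vertices.

**Lemma 5** *If $C$ is large enough in terms of $Z$ and $\rho$, every walk in $Line(Z)$ that meets the deadline satisfies one of the following.*

*(i) The points $z_i$ of all touched copies lie in an interval of length at most $1/\rho$.*

*(ii) There are indices $f<g$ and subintervals $L\ni z_f$ and $L'\ni z_g$ of $[0,1]$, of lengths at most $z_f/\rho$ and $(1-z_g)/\rho$, with this property. If $G^i$ is touched and $z_i\notin L\cup L'$, then $f<i<g$ and the walk's whole stay in $G^i$ is one round.*

**PROOF.** Consider a part of the walk that uses no spine ride and lasts at most $xD+mp$. It touches copies whose points span at most $(x+m/C)/\rho$. There are only finitely many differences of points of $Z$. So for large $C$ the span is at most $x/\rho$, for each $x$ of the form $1$, $z_i$ or $1-z_i$. This gives (i) if no spine ride is used.

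Otherwise, let the first spine ride leave $v_f$ and the last one arrive at $v_g$. The rides are ordered in time, so $f<g$. Applying the bound above to the part before the first ride and the part after the last gives $L$ and $L'$.

From that departure to that arrival, the available time exceeds $d(v_f,v_g)$ by less than $mp$. For large $C$, a slow crossing of any spine edge wastes more than $mp$. So the walk takes every ride from $v_f$ to $v_g$, and makes one round in each intermediate copy. ∎

**Theorem 6** *Assume ETH, and let $\rho>1$. Neither rooted path-TDO nor rooted cycle-TDO with congestion $\rho$ has a polynomial-time constant-factor approximation, even on trees. This holds whether the root must be the starting site or must merely be visited.*

**PROOF.** For cycles, join a new root to the root of $G$ by an edge of length $D=bp$. Provide a ride down at time $0$ and a ride up at time $D+p$, both of duration $D$. Switch on $G$ between them, and set the deadline to $2D+p$.

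A closed walk that contains the new root and touches $G$ crosses this edge twice. Since $(\rho-1)D>p$, it uses both rides, so it makes one round of $G$. The optimal weight is thus $1$ for a yes-instance and at most $\varepsilon$ for a no-instance.

For paths, choose a rational $\theta\in(0,\lambda)$. Use $Line(Z)$ with $z_i=1-\theta^{i-1}$ and root $v_1$. Every other point of $Z$ is at distance at least $(1-z_i)(1-\theta)>(1-z_i)/\rho$ from $z_i$.

Consider a walk through $v_1$ for a no-instance. In case (i) of Lemma 5 it touches only $G^1$. In case (ii) we have $L'\cap Z=\{z_g\}$, so $z_1=0$ must lie in $L$. Then $z_f\le z_f/\rho$, which forces $f=1$ and $L=\{0\}$. In both cases the visited weight is at most $2+\varepsilon m$, against $m$ for a yes-instance.

Both gaps exceed any given constant when $m$ is large and $\varepsilon$ is small. By Lemma 4, a polynomial-time constant-factor approximation would decide Gap-CSP in time $f(\nu)$ times a polynomial. This contradicts ETH. ∎

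### 4.3 Unrooted paths on trees

For $0\le x\le y\le1$ put
$$W(x,y)=\Bigl[x-\frac x\rho,\ x\Bigr]\cup\Bigl[y,\ y+\frac{1-y}\rho\Bigr].$$
The sets $W(x,x)$ are exactly the closed subintervals of $[0,1]$ of length $1/\rho$. Define
$$\kappa(\rho)=\sup_Z\ \frac{|Z|}{\max_{x\le y}|Z\cap W(x,y)|},$$
where $Z$ ranges over the nonempty finite sets of rationals in $[0,1]$.

**Theorem 7** *Let $\rho>1$. Algorithm $TwoWalks$ is a $\kappa(\rho)$-approximation for unrooted path-TDO on trees with congestion $\rho$. Assuming ETH, no polynomial-time algorithm achieves a smaller constant ratio.*

**PROOF.** Let an optimal walk first visit its sites at the times $zt$, $z\in Z$. Some $W(x,y)$ contains at least $|Z|/\kappa(\rho)$ of these points.

Let the last of them in the first interval correspond to site $u$ and time $\tau\le xt$. The piece of the walk covering the points of this interval lasts at most $\tau-\lambda xt\le\tau/\rho$. Its length is therefore at most $\tau/\rho$.

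Symmetrically, let the first point in the second interval correspond to site $v$ and time $\tau'\ge yt$. The piece covering the points of that interval has length at most $(t-\tau')/\rho$. If one interval contains no point, take $u=v$ and $\tau=\tau'$. The optimal walk itself shows that $\tau+l(u,v,\tau)\le\tau'$. So the two pieces are a candidate in step (1), which proves the upper bound.

For the lower bound, fix $Z$ and put $\omega=\max_{x\le y}|Z\cap W(x,y)|$. Apply Lemma 5 to a walk in $Line(Z)$ for a no-instance. In case (i) it touches at most $\omega$ copies.

In case (ii) we claim that $L\cup L'$ lies in some $W(x,y)$. If $L$ and $L'$ intersect, their union is an interval of length at most $(z_f+1-z_g)/\rho\le1/\rho$. If they are disjoint, take $x=\sup L\ge z_f$ and $y=\inf L'\le z_g$. This proves the claim.

Hence the visited weight is at most $\omega+\varepsilon|Z|$, against $|Z|$ for a yes-instance. The ratio can be made arbitrarily close to $\kappa(\rho)$, and we conclude as in Theorem 6. ∎

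**Lemma 8** *We have $\rho\le\kappa(\rho)\le\lceil\rho\rceil$. On $(1,4]$, $\kappa$ takes the values listed in Section 1.1.*

**PROOF.** Put $a=1/\rho$. Each $W(x,y)$ has total length at most $a$, so equally spaced points give $\kappa\ge\rho$. Covering $[0,1]$ by $\lceil\rho\rceil$ intervals of length $a$ gives $\kappa\le\lceil\rho\rceil$.

Let $3<\rho\le2+\sqrt2$, and put $x=a/\lambda$. These conditions on $\rho$ say that $1-2a\le x<1/2$. Take $[0,a]$ twice, $[1-a,1]$ twice, and
$$[a,2a],\qquad[1-2a,1-a],\qquad W(x,1-x)=[a,x]\cup[1-x,1-a].$$
These seven sets cover every point at least twice, so $\kappa\le7/2$.

For the lower bounds, suppose that $a<y_1<\dots<y_r<1-a$ are placed symmetrically about $1/2$, and that $y_i<\lambda y_{i+1}$ for $i\le r-2$. We show that $\kappa\ge2+r/2$.

Take a small rational $\theta\in(0,\lambda)$. Let $Z$ consist of the points $\theta^i$ and $1-\theta^i$ for $1\le i\le2s$, together with a tight cluster of $s$ points near each $y_i$. Consider any $W(x,y)$.

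Its first interval contains at most one point $\theta^i$. If its second interval contains such a point, then $W(x,y)\subseteq[0,\theta+a]$, and it contains at most $2s$ points of $Z$. The symmetric statements hold at the other end.

In the remaining case, $W(x,y)$ contains at most two points outside the clusters. If it met three clusters, then its first interval would meet the left two, or its second interval would meet the right two. The inequalities $y_i<\lambda y_{i+1}$ and symmetry exclude both possibilities. So it contains at most $2s+2$ of the $(4+r)s$ points. Now let $s\to\infty$.

We can take $r=0$ for $\rho>1$, and $r=2$ for $\rho>2$. For $\rho>3$ take $r=3$, with $y_1$ just above $a$ and $y_2=1/2$. For $\rho>2+\sqrt2$ take $r=4$, with $y_1$ just above $a$ and $y_2$ just above $y_1/\lambda$. Here the condition $y_2<\lambda(1-y_2)$ follows from $a/\lambda<1-2a$. ∎

## 5 The dual problem

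We now build networks in which almost all the time is spent inside copies of a static instance. No guards are needed, so the reduction takes polynomial time.

Let $I$ be a metric with integer distances on at least two points, and let $B$ be a positive integer. Fix $\varepsilon\in(0,1)$. Choose $h$ and $\gamma$ with $1-q_h+h\gamma\le\varepsilon$, and apply Lemma 1. Choose an integer $M=O(K)$ with $M\ge h/\varepsilon$ and $(1+2\rho K/M)^h\le1+\varepsilon$.

Let $A_0$ be the complete graph on $I$, with any root and duration $p_0=B$. Every edge has rides of duration equal to its length, in both directions, at all integer times at which they fit into $[0,B]$.

Given $A_j$ with duration $p_j$, put $D=|U|p_j$. The root of $A_{j+1}$ is joined to *hubs* $a=1,\dots,N$ by edges of length $D$ without rides. Hub $a$ is the common root of copies $A_j(a,c,u)$ of $A_j$, for $1\le c\le M$ and $u\in U$.

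The timetable of $A_{j+1}$ consists of $KN$ consecutive *slots* $(i,\sigma)$, with $1\le i\le K$ and $1\le\sigma\le N$. A slot consists of a pause of length $\rho D$, then $M$ *phases* of length $s_ip_j$, then another pause of length $\rho D$. In phase $c$, at every hub $a$, the copies $A_j(a,c,u)$ with $u\in S_{i,\sigma+a}$ are switched on one after another. The index $\sigma+a$ is taken modulo $N$.

We have $p_{j+1}=N|U|(M+2\rho K)p_j$. The network $A_h$ contains $J=(NM|U|)^h$ copies of $I$, and therefore
$$p_h\le(1+\varepsilon)JB .$$
Its size is polynomial in $B$, the size of $I$ and the size of the Gap-CSP instance. A walk *hits* a copy of $I$ if it takes a ride in that copy.

**Lemma 9** *For a yes-instance, if $I$ has a tour of length at most $B$, then a closed walk visits all of $A_h$ by time $p_h$. For a no-instance, every walk hits at most $\varepsilon J$ copies of $I$.*

**PROOF.** For a yes-instance, spend slot $(i,\sigma)$ at hub $a_i-\sigma$ (modulo $N$), traveling during the pauses. Each hub is then served with each of $S_{1,a_1},\dots,S_{K,a_K}$ exactly once. The first claim follows by induction.

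For a no-instance we show that any $\mu$ walks in $A_j$, with arbitrary ends, hit at most a fraction $1-q_j^\mu+j\gamma$ of the copies of $I$. This is clear for $j=0$.

In $A_{j+1}$, fix $c$. A phase lasts at most $D$, so during one phase a walk takes rides below at most one hub. For each walk and each slot $(i,\sigma)$, let $a$ be that hub for phase $c$, or any hub if there is none. Assign the set $S_{i,\sigma+a}$ to $a$. Let $X(a,u)$ count the sets assigned to $a$ that contain $u$. Its average over all $a$ and $u$ is $\mu$.

While a copy of $A_j$ is switched on, a walk induces a walk in that copy with the same rides; time spent elsewhere is replaced by waiting. So all rides taken in $A_j(a,c,u)$ belong to at most $X(a,u)$ induced walks. By induction, Lemma 1(b) and convexity, the fraction hit for this $c$ is at most
$$1-\mathbb E_a\mathbb E_u\,q_j^{X(a,u)}+j\gamma\ \le\ 1-\mathbb E_a\,q_{j+1}^{\mathbb E_uX(a,u)}+(j+1)\gamma\ \le\ 1-q_{j+1}^\mu+(j+1)\gamma .$$
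Average over $c$, and finally take $j=h$ and $\mu=1$. ∎

**Theorem 10** *Let $\rho>1$, and suppose that the time-dependent TSP with congestion $\rho$ has a polynomial-time $\beta$-approximation. If $\beta<\rho$, then $\mathrm P=\mathrm{NP}$. Otherwise, metric TSP has a polynomial-time $(\beta/\rho+\delta)$-approximation for every $\delta>0$. Consequently, unless $\mathrm P=\mathrm{NP}$, the threshold of the time-dependent problem is exactly $\rho$ times that of metric TSP.*

**PROOF.** Let $B$ be the optimal tour length of $I$, and put
$$B'=\frac{\beta(1+\varepsilon)}{\rho(1-\varepsilon)}\,B .$$
Given an instance of Gap-CSP, perform the following *test*. Run the assumed algorithm on $A_h$. Each copy of $I$ meets the rest of the network only at its root. So the returned walk induces a closed spanning walk in each copy.

If one of these has length at most $B'$, shortcut it and report it as a tour of $I$. Otherwise answer "yes" exactly when the returned walk lasts at most $\beta(1+\varepsilon)JB$.

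Whenever the test answers, it is correct. For a yes-instance this follows from Lemma 9 and the approximation guarantee. For a no-instance, at least $(1-\varepsilon)J$ copies are traversed entirely slowly. Each takes more than $\rho B'$ time, for a total of more than $\beta(1+\varepsilon)JB$.

If $\beta<\rho$, choose $\varepsilon$ so that $B'<B$, and let $I$ be two points at distance $1$. The test then always answers, so $\mathrm P=\mathrm{NP}$.

Now let $\beta\ge\rho$, and let $I$ be any metric instance. Scale its diameter to $|I|/\varepsilon$ and round all distances up. This preserves the triangle inequality and loses a factor of at most $1+\varepsilon$. The optimum is now polynomially bounded, so we can try all values of $B$.

For each value, run the usual self-reduction that finds a tour of length at most $B$ with polynomially many SAT queries. Reduce each query to Gap-CSP and submit it to the test. For the correct $B$ there are two possibilities. Either some test reports a tour of length at most $B'$, or all queries are answered correctly and we obtain an optimal tour. For small $\varepsilon$, the best tour found has ratio at most $\beta/\rho+\delta$.

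Conversely, an $\alpha$-approximate tour for the static metric $d$ is a $\rho\alpha$-approximate time-dependent tour. This gives the last assertion. ∎

**Corollary 11** *Let $\rho>1$ and $\delta>0$. On general networks with congestion $\rho$, unrooted path-TDO has a polynomial-time $(2+\delta)\lceil\rho\rceil$-approximation, and unrooted cycle-TDO has a polynomial-time $(2+\delta)\lceil2\rho\rceil$-approximation. Approximating either problem within a constant smaller than $\rho$ is NP-hard, even on trees.*

**PROOF.** Some piece of an optimal walk of duration at most $t/\rho$ contains a $1/\lceil\rho\rceil$ fraction of its sites. Apply the static $(2+\delta)$-approximation of [5] with length bound $t/\rho$, trying all endpoints. For cycles, use the bound $t/(2\rho)$ and retrace the path.

For hardness, let $I$ be two points at distance $1$, let $B=2$, and take the deadline $p_h$. Then $A_h$ is a tree with $J$ leaves and at most $1+hJ/M\le1+\varepsilon J$ other vertices. For a yes-instance, a closed walk visits all of them.

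For a no-instance, at most $\varepsilon J$ leaf edges are hit. Every other visited leaf costs time $2\rho$, except possibly the two ends of the walk. So at most $(1+\varepsilon)J/\rho+2\varepsilon J+3$ sites are visited. Since $J\ge1/\varepsilon$, the gap tends to $\rho$ as $\varepsilon\to0$. ∎

## 6 Final remarks

Theorem 6 depends on the deadline being strict. If it may be exceeded by the factor $\rho$, the static algorithm of [5] already gives ratio $2+\varepsilon$.

The modules of Lemma 4 are doubly exponential in the number $K$ of passes, so our proof of Theorem 6 does not give NP-hardness. We do not know whether it can be based on $\mathrm P\ne\mathrm{NP}$, or whether the rooted problems with fixed $\rho$ have a constant-factor approximation in quasi-polynomial time. The exact thresholds of the unrooted problems on general networks also remain open.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM 45 (1998), pp. 501–555.

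[2] S. Barman, O. Fawzi, and P. Fermé, *Tight approximation guarantees for concave coverage problems*, in Proceedings of STACS 2021.

[3] A. Belgi and Z. Nutov, *Group Steiner tree and directed submodular orienteering*, arXiv:2612.31745, 2026.

[4] B. Brodén, M. Hammar, and B. J. Nilsson, *Online and offline algorithms for the time-dependent TSP with time zones*, Algorithmica 39 (2004), pp. 299–319.

[5] C. Chekuri, N. Korula, and M. Pál, *Improved algorithms for orienteering and related problems*, ACM Trans. Algorithms 8 (2012), article 23.

[6] C. Chekuri and M. Pál, *A recursive greedy algorithm for walks in directed graphs*, in Proceedings of FOCS 2005, pp. 245–253.

[7] J.-F. Cordeau, G. Ghiani, and E. Guerriero, *Analysis and branch-and-cut algorithm for the time-dependent travelling salesman problem*, Transportation Science 48 (2014), pp. 46–58.

[8] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM 45 (1998), pp. 634–652.

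[9] F. V. Fomin and A. Lingas, *Approximation algorithms for time-dependent orienteering*, Inform. Process. Lett. 83 (2002), pp. 57–62.

[10] N. Garg, S. Khanna, and A. Kumar, *Hardness of approximation for orienteering with multiple time windows*, in Proceedings of SODA 2021.

[11] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, *Parameterized Inapproximability Hypothesis under ETH*, in Proceedings of STOC 2024; arXiv:2311.16587, Theorem 1.2.

[12] D. Gutfreund, R. Shaltiel, and A. Ta-Shma, *If NP languages are hard on the worst-case, then it is easy to find their hard instances*, Comput. Complexity 16 (2007), pp. 412–441.

[13] M. Kapralov, I. Post, and J. Vondrák, *Online submodular welfare maximization: greedy is optimal*, in Proceedings of SODA 2013.

[14] C. Lund and M. Yannakakis, *On the hardness of approximating minimization problems*, J. ACM 41 (1994), pp. 960–981.

[15] A. Rao, *Parallel repetition in projection games and a concentration bound*, SIAM J. Comput. 40 (2011), pp. 1871–1891.

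[16] J. Zhao and M. Xiao, *Directed k-tour, k-stroll, and orienteering: constant-factor approximations and the effect of time windows*, arXiv:2612.20885, 2026.
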